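\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\R{\mathbb{R}}
\def\Ex{\mathop{\mathbb{E}}\nolimits}
\def\Pr{\mathop{\mathbb{P}}\nolimits}
\def\Ent{\mathop{\mathrm{Ent}}\nolimits}
\def\LL{\mathcal{L}}
\def\GG{\mathcal{G}}
\def\MM{\mathcal{M}}
\def\DD{\mathcal{D}}
\def\eps{\epsilon}

\begin{document}

\title{Known-Density Rates for Slopes in\\
Log-Concave Maximum Likelihood Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint maximum likelihood estimator (MLE) of regression
coefficients and a log-concave error density. Suppose that there are $n$
observations, an intercept and $p=o(n)$ slopes, and that the empirical $L^1$ and
$L^2$ norms of linear functions of the centered covariates are comparable. For
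i.i.d.\ errors with any log-concave density, the MLE of the slopes attains the
minimax rate of the problem in which that density is known. No symmetry,
smoothness or finite Fisher information is needed, no logarithm is lost, and the
constants do not depend on the density. For exponential or uniform errors the
rate is $p/n$. The main tool is a bound for the profile likelihood which holds
for all exchangeable errors that are not all equal. For log-concave errors and
bounded covariates in fixed dimension we also show that, with high probability,
all local maximizers of the profile likelihood attain the optimal rate.
\end{abstract}

\textbf{AMS subject classifications:} \ 62G05, 62G20, 62J05, 62C20.

%=======================
\section{Introduction}
%=======================

\cite{DSS2011} proposed to fit a linear model by maximizing the likelihood over
the coefficients and over all log-concave error densities. In a sequel,
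\cite{DSS2013} proved consistency of the coefficients and conjectured the rate
$n^{-1/2}$. They also found that the profile likelihood is not unimodal, and
suggested maximizing it over a random finite set.

The estimator is attractive because it needs no tuning and improves on least
squares for skewed errors. For such errors $n^{-1/2}$ can be the wrong
benchmark: if they are known to be exponential, slopes can be estimated at rate
$n^{-1}$. We show that the MLE finds the right rate by itself. This holds for
every log-concave error density and any number $p=o(n)$ of slopes, under one
condition on the design. For bounded covariates in fixed dimension it even
holds for every local maximizer of the profile likelihood.

With finite Fisher information, adaptive estimation goes back to
\cite{Stone1975} and \cite{Bickel1982}; see \cite{FKXS2024} for a recent convex
method. Adaptation to faster rates has been studied for symmetric errors, with
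specially constructed estimators, by \cite{KXZ2024}, \cite{CV2025},
\cite{WG2026} and \cite{CS2026}. The last of these papers treats regression and
is closest to our setting. For log-concave maximum likelihood, the closest
published rate that we know is the bound $n^{-2/5}$ of \cite{Laha2021} for a
center of symmetry. The profile likelihood theory of \cite{MvdV2000} needs a
square integrable score and does not apply here. Instead we write the MLE as a
rank estimator in the sense of \cite{Jaeckel1972} and condition on the ordered
errors.

Section~\ref{sec:Rates} contains the benchmark and the rate of the MLE. Local
maxima and stochastic search are treated in section~\ref{sec:Search}. The proofs
are collected in section~\ref{sec:Proofs}.

%=======================================================
\section{Rates of convergence under log-concave errors}
\label{sec:Rates}
%=======================================================

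Let $1\le p<n/2$ and
$$
	Y_i \ = \ \beta_0+\beta^\top x_i+\eps_i , \qquad 1\le i\le n ,
$$
with fixed vectors $x_i\in\R^p$. All of these objects may depend on $n$. We
impose two conditions on the design:\\[1ex]
(D.1) \ $\sum_{i=1}^n x_i=0$, and $n^{-1}\sum_{i=1}^n x_i^{}x_i^\top$ is the
identity matrix.\\[1ex]
(D.2) \ For some $\tau>0$ and all unit vectors $v\in\R^p$,
$$
	\frac1n\sum_{i=1}^n |v^\top x_i| \ \ge \ 2\tau .
$$
Condition~(D.1) is a choice of coordinates. It makes $\|\eta-\beta\|$ the root
mean square of the numbers $(\eta-\beta)^\top x_i$, and it forces $\tau\le1/2$.
By H\"older's inequality, (D.2) holds if $n^{-1}\sum_i(v^\top x_i)^4$ is bounded
over unit vectors.

\paragraph{The estimator.}
For $r\in\R^n$ let $\LL(r)$ be the supremum of $\sum_i\log f(r_i)$ over all
log-concave probability densities $f$. The profile log-likelihood of the slopes
is
$$
	L_n(\eta) \ := \ \LL\bigl((Y_i-\eta^\top x_i)_{i=1}^n\bigr),
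	\qquad \eta\in\R^p ,
$$
and the MLE $\hat\beta_n$ is any maximizer of $L_n$. It exists unless the data
can be fitted exactly \citep{DSS2011}. If the error density is required to have
mean zero, the MLE of $\beta_0$ is the average of the $Y_i$. So only the slopes
can converge faster than $n^{-1/2}$.

\paragraph{The benchmark.}
Let $f$ be a log-concave density with distribution function $F$. The function
$g_f:=f\circ F^{-1}$ is concave on $(0,1)$, because its derivative is
$(\log f)'\circ F^{-1}$. Put
$$
	J_f(t) \ := \ \int_0^1
		\min\Bigl(1,\frac{t\,g_f(u)}{\min(u,1-u)}\Bigr)^2du , \qquad t\ge0 .
$$
This function is continuous and increases strictly from $0$ until it reaches
$1$. We define $\delta_n=\delta_n(f)$ by
$$
	J_f(\delta_n) \ = \ p/n .
$$
A related functional of the quantiles is used by \cite{WG2026} for symmetric
densities.

\begin{Lemma}
\label{lem:J}
Let $f$ be log-concave, and let $\rho_f$ be its mean absolute deviation from the
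mean. For $t>0$ and $\lambda\ge1$,

\noindent\textbf{(a)} \
$\min\{1,\lambda J_f(t)/8\}\le J_f(\lambda t)\le\lambda^2J_f(t)$,

\noindent\textbf{(b)} \ $J_f(t)\ge\min\{1,t/(4\rho_f)\}^2$, whence
$\delta_n\le4\rho_f\sqrt{p/n}$,

\noindent\textbf{(c)} \
$\int\bigl(\sqrt{f(y+t)}-\sqrt{f(y)}\bigr)^2dy\le32\,J_f(t)$.
\end{Lemma}

No estimator improves on $\delta_n$, even if it uses $f$ and $\beta_0$:

\begin{Theorem}
\label{thm:Lower}
Suppose that (D.1) holds and that the errors are i.i.d.\ with log-concave
density $f$. There is a universal constant $c>0$ such that any estimator
$\check\beta$ satisfies
$$
	\sup_{\beta\in\R^p}\Pr_\beta\bigl(\|\check\beta-\beta\|\ge c\,\delta_n\bigr)
	\ \ge \ 1/2 .
$$
\end{Theorem}

\paragraph{A bound for the profile likelihood.}
The next result needs neither log-concavity nor moments of the errors. Let
$\tilde f$ be the log-concave density estimator computed by maximum likelihood
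from the unobserved errors $\eps_1,\ldots,\eps_n$.

\begin{Theorem}
\label{thm:Likelihood}
Suppose that (D.1-2) hold, and that the errors are exchangeable and almost
surely not all equal. There are constants $c,C>0$, depending only on $\tau$,
such that for any $m_0\in(0,n]$, with probability at least $1-Cp/m_0$,
$$
	L_n(\eta)-L_n(\beta) \ \le \ m_0-c\,n\,J_{\tilde f}\bigl(\|\eta-\beta\|\bigr)
	\quad\text{for all } \eta\in\R^p .
$$
\end{Theorem}

Thus $\sup L_n-L_n(\beta)=O_p(p)$ if $p/n\to0$ and $\tau$ is fixed, just as in a
regular model with $p$ parameters. Estimating the density contributes no further
term. Comparing $\tilde f$ with $f$ leads to our main result.

\begin{Theorem}
\label{thm:Rate}
Suppose that (D.1-2) hold and that the errors are i.i.d.\ with log-concave
density $f$. There are constants $c,C>0$, depending only on $\tau$, such that
for any $K\in[1,n/p]$, with probability at least $1-C/K$,
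$$
	\|\eta-\beta\| \ \le \ K\delta_n
	\quad\text{for all $\eta$ with } L_n(\eta)\ge L_n(\beta)-cKp .
$$
In particular, if $p/n\to0$ and $\tau$ is fixed, then
$$
	\|\hat\beta_n-\beta\| \ = \ O_p\bigl(\delta_n(f)\bigr)
$$
uniformly over all log-concave densities $f$.
\end{Theorem}

The two theorems also apply to the set $\{\eta:L_n(\eta)\ge\sup L_n-Kp\}$ with
fixed $K$ and $\tau$, as $p/n\to0$. Its coverage probability is at least $1-C/K$
for all errors admitted in Theorem~\ref{thm:Likelihood}. For i.i.d.\ log-concave
errors its diameter is $O_p(\delta_n)$.

\paragraph{Examples.}
Let $f$ be fixed and $p/n\to0$. As $t\downarrow0$, the ratio $J_f(t)/t^2$
increases to $\int g_f(u)^2\min(u,1-u)^{-2}\,du$. By concavity and Hardy's
inequality, this lies between $I_f$ and $4I_f$, where $I_f\le\infty$ is the
Fisher information for location. Hence $\delta_n=o(\sqrt{p/n})$ precisely when
$I_f=\infty$.

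For the gamma density with shape $a\ge1$ we have $g_f(u)\asymp u^{1-1/a}(1-u)$,
so
$$
	\delta_n \ \asymp \ \begin{cases}
		(p/n)^{1/a} & \text{if } 1\le a<2 ,\\
		\bigl(p/(n\log(n/p))\bigr)^{1/2} & \text{if } a=2 ,\\
		(p/n)^{1/2} & \text{if } a>2 .
	\end{cases}
$$
Any log-concave density with a jump has $\delta_n\asymp p/n$.

Since $\delta_n\le4\rho_f\sqrt{p/n}$, the conjectured rate is a by-product:

\begin{Corollary}
\label{cor:RootN}
Let $Y_i=\theta_n^\top w_{ni}+\eps_i$ with $w_{ni}\in\R^q$ and $q\ge2$ fixed,
where the model contains the constants. Suppose that the smallest eigenvalue of
$n^{-1}\sum_i w_{ni}^{}w_{ni}^\top$ stays bounded away from zero, and that
$n^{-1}\sum_i\|w_{ni}\|^21\{\|w_{ni}\|>K\}\to0$ as $n,K\to\infty$. Let the
errors be i.i.d.\ with centered log-concave densities $f_n$ converging in $L^1$.
Then the MLE satisfies $\|\hat\theta_n-\theta_n\|=O_p(n^{-1/2})$.
\end{Corollary}

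%=============================================
\section{Local maxima and stochastic search}
\label{sec:Search}
%=============================================

Theorem~\ref{thm:Rate} says nothing about local maximizers with a small
likelihood. We can locate these too, under a stronger condition:\\[1ex]
(D.3) \ For a fixed number $A$, \ $\max_i\|x_i\|\le A$.\\[1ex]
Together with (D.1), this implies $p\le A^2$ and (D.2) with $\tau=1/(2A)$.

\begin{Theorem}
\label{thm:Search}
Suppose that (D.1) and (D.3) hold, and that the errors are i.i.d.\ with an
arbitrary log-concave density $f=f_n$.

\noindent\textbf{(a)} \ For any $\alpha>0$ there are $K$ and $n_0$, depending
only on $A$ and $\alpha$, such that for $n\ge n_0$, with probability at least
$1-\alpha$,
$$
	L_n(\beta+\lambda b) \ > \ L_n(\beta+b)
	\quad\text{whenever } \|b\|\ge K\delta_n \text{ and } 0\le\lambda<1 .
$$
On this event all local maximizers of $L_n$ are within distance $K\delta_n$ of
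$\beta$.

\noindent\textbf{(b)} \ Let $\Theta_n$ be a random finite subset of $\R^p$, which
may depend on the data. Let $d_n:=\min_{\eta\in\Theta_n}\|\eta-\beta\|$, and
suppose that $J_f(d_n)\to_p0$. Then any maximizer $\check\beta_n$ of $L_n$ over
$\Theta_n$ satisfies
$$
	\|\check\beta_n-\beta\| \ \le \ Cd_n+O_p(\delta_n) ,
$$
where $C$ depends only on $A$.
\end{Theorem}

By part~(a), the multimodality of $L_n$ is confined to the scale at which
$\beta$ cannot be resolved anyway. As far as the rate is concerned, no global
search is needed.

By part~(b), the likelihood selects a candidate which is about as good as the
best one. For fixed $f$, the weighted bootstrap sets of \cite{DSS2013} have
$d_n=o_p(n^{-1/2})$. So their search, with the intercept refitted for each
candidate, estimates the slopes with error $O_p(n^{-1/2})$, and with error
$o_p(n^{-1/2})$ if $I_f=\infty$.

\paragraph{Open points.}
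We have not derived limit distributions, numerical constants or running times.
We do not know whether Theorem~\ref{thm:Search} extends to growing $p$.

%=================
\section{Proofs}
\label{sec:Proofs}
%=================

The letters $c,C$ denote positive constants which may change from line to line.
They are universal unless stated otherwise. For $s\in[0,n]$ let
$\bar s:=\min(s,n-s)$. A positive concave function $G$ on $(0,n)$ satisfies
\begin{equation}
\label{eq:concave}
	|G'(s\pm)| \le \frac{G(s)}{\bar s}
	\quad\text{and}\quad
	G(u) \ge G(s)\min\Bigl(\frac us,\frac{n-u}{n-s}\Bigr) .
\end{equation}
In particular, $G(s)/s$ is nonincreasing, $G(u)\le2G(s)$ for $u\le s\le n/2$,
and $G(u)\ge G(s)/2$ for $|u-s|\le\bar s/2$. We use these facts freely, also for
$g_f$ with $1$ in place of $n$. Arguments given for the left half of the
interval apply to the right half by reflection.

\begin{proof}[\bf Proof of Lemma~\ref{lem:J}]
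Write $g=g_f$, $J=J_f$ and $B:=2g(1/2)$. Then $B\min(u,1-u)\le g(u)\le B$. The
first inequality gives $J(t)\ge\min(1,tB)^2$. The second gives $f\le B$, and so
\begin{equation}
\label{eq:mad}
	2g_f(1/2) \ \ge \ 1/(4\rho_f) .
\end{equation}
This proves (b).

The upper bound in (a) is clear. For the lower bound, split the integral $J(t)$
according to whether $\min(u,1-u)\le1/(2\lambda)$. On the left outer part use
$g(u)\le2g(\lambda u)$, and on the inner part use $g\le B$. This yields
$\lambda J(t)\le4J(\lambda t)+4(\lambda tB)^2$. If $J(\lambda t)<1$, then
$(\lambda tB)^2\le J(\lambda t)$, and (a) follows.

For (c) we may assume $J(t)<1/2$. Let
$f_t(y):=\sup_xf(x)e^{-|y-x|/t}$. Then $f_t\ge f$, and $\phi_t:=\log f_t$ is
concave with $|\phi_t'|\le1/t$. Let $u_-:=\sup\{u:g'(u)>1/t\}$ and
$u_+:=\inf\{u:g'(u)<-1/t\}$, with values $0$ and $1$ for empty sets, and extend
$g$ continuously to $[0,1]$. The function $f_t$ equals $f$ between the $u_-$-
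and $u_+$-quantiles. Outside it has exponential tails of mass $tg(u_-)$ and
$tg(u_+)$.

If $u\le\min\{1,tg(u_-)\}/2$, then $tg(u)\ge u$. Indeed, $g'>1/t$ on $(0,u_-)$,
and $g(u)\ge g(u_-)/2$ for $u_-\le u\le1/2$. Hence $tg(u_\pm)\le2J(t)$. Together
with the first inequality in \eqref{eq:concave}, this shows that
\begin{equation}
\label{eq:envelope}
	\int f_t \le 1+4J(t)
	\quad\text{and}\quad
	t^2\int(\phi_t')^2f_t \le 5J(t) .
\end{equation}
So the $L^2$ distance from $\sqrt f$ to $\sqrt{f_t}$ is at most $2\sqrt{J(t)}$,
and that from $\sqrt{f_t}$ to its translate by $t$ is at most $\sqrt{5J(t)}/2$.
The triangle inequality gives (c).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Lower}]
We use Fano's method. Let $t:=\delta_n$, so that $J_f(t)<1/2$, and give $\beta$
independent $\mathcal N(0,t^2/p)$ coordinates. Write $\Ent$ for differential
entropy, and let $Z\sim\mathcal N(0,1)$ be independent of $\eps_1$. The function
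$s\mapsto\Ent(\eps_1+\sqrt sZ)$ is concave, by de Bruijn's identity and because
convolution does not increase Fisher information. The variances of the
$\beta^\top x_i$ have average $t^2$. Hence the mutual information $I$ between
$\beta$ and the data satisfies
$$
	I/n \ \le \ \Ent(\eps_1+tZ)-\Ent(\eps_1)
	\ \le \ \Ex k(tZ)-k(0)+\log\int f_t ,
$$
where $k(x):=-\Ex\phi_t(\eps_1+x)$. Since $f(y-x)\le e^{|x|/t}f_t(y)$,
$$
	k''(x) \ \le \ e^{|x|/t}\int f_t\,d(-\phi_t')
	\ = \ e^{|x|/t}\int(\phi_t')^2f_t .
$$
Taylor's formula and \eqref{eq:envelope} give $I\le CnJ_f(t)=Cp$.

A ball of radius $ct$, $c<1$, has prior probability at most
$\pi_0:=(c^2e)^{p/2}$. By Fano's inequality,
$\Pr(\|\check\beta-\beta\|<ct)\le(I+\log2)/\log(1/\pi_0)\le1/2$ if $c$ is small
enough.
\end{proof}

\paragraph{A dual form of the likelihood.}
We use the following facts from \cite{DR2009}; see \citet[section~2]{DSS2011}
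for data with ties. Let $r\in\R^n$ be nonconstant with empirical distribution
function $F_n$. The supremum $\LL(r)$ is attained by a unique density
$\hat f=e^{\hat\phi}$ with distribution function $\hat F$. Its support is
$[r_{(1)},r_{(n)}]$, and $\hat\phi$ is continuous and piecewise linear there.
The two endpoints and the kinks of $\hat\phi$ are called knots. Moreover,
$\int\hat\phi\,d\hat F=\int\hat\phi\,dF_n$ and
\begin{equation}
\label{eq:char}
	\int_{-\infty}^x\hat F \ \le \ \int_{-\infty}^xF_n \quad\text{for all } x .
\end{equation}
At any knot $x$, equality holds in \eqref{eq:char}, and
$F_n(x-)\le\hat F(x)\le F_n(x)$. It follows that $\hat f$ has mean
$r_\bullet:=n^{-1}\sum_ir_i$, and that
$\rho_{\hat f}\le\rho(r):=n^{-1}\sum_i|r_i-r_\bullet|$.

Let $\GG$ be the set of continuous, concave, piecewise linear functions on
$[0,n]$ which are positive on $(0,n)$. It contains
$G_r(s):=n\,g_{\hat f}(s/n)$. For $G\in\GG$ let $\mu_G$ be the measure $-G''$ on
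$(0,n)$, and let
$$
	D_G(r) \ := \ \sum_{i=1}^{n-1}G(i)\,(r_{(i+1)}-r_{(i)}) .
$$
This is a dispersion function of the type introduced by \cite{Jaeckel1972}.

We identify a vector $r$ with the step function $r(u):=r_{\lceil u\rceil}$ on
$(0,n]$. For the tent function $\Lambda_s(u):=\min(s,u)-su/n$, summation by
parts gives
\begin{equation}
\label{eq:T}
	T_r(s) := D_{\Lambda_s}(r)
	= sr_\bullet-\int_0^sr_{(\lceil u\rceil)}\,du
	= \min_{a\in\R}\Bigl\{s(r_\bullet-a)+\int_0^n(a-r)^+\Bigr\} .
\end{equation}
This is the loss of \cite{KB1978} at level $s/n$, minimized over the intercept.
It is convex in $r$. If $G(0)=G(n)=0$, then $G=\int\Lambda_s\,\mu_G(ds)$, and so
$D_G(r)=\int T_r\,d\mu_G$.

For $0<k\le n/2$, let $G^{[k]}\in\GG$ agree with $G$ on $[k,n-k]$, vanish at $0$
and $n$, and be linear on $[0,k]$ and $[n-k,n]$. Then
\begin{equation}
\label{eq:chord}
	G^{[k]}\le G \quad\text{and}\quad
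	\int_0^n\log\frac{G}{G^{[k]}} \le 2\int_0^k\log\frac{2k}{s}\,ds \le 4k .
\end{equation}

\begin{Lemma}
\label{lem:Dual}
For any $G\in\GG$ the function $D_G$ is convex. If $r$ is nonconstant, then
$$
	\LL(r)=\int_0^n\log(G_r/n), \qquad D_{G_r}(r)=n, \qquad
	D_G(r)\ge\int_0^nG/G_r .
$$
Consequently,
\begin{equation}
\label{eq:dual}
	\LL(r) \ = \ \max_{G\in\GG}\Bigl\{\int_0^n\log(G/n)+n-D_G(r)\Bigr\} .
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Dual}]
Convexity follows from $D_G=D_{G^{[1]}}$. The formula for $\LL(r)$ restates
$\int\hat\phi\,d\hat F=\int\hat\phi\,dF_n$.

The function $\hat q(s):=\hat F^{-1}(s/n)$ has derivative $1/G_r$. Thus
$\int\Lambda_s/G_r$ is given by \eqref{eq:T} with $\hat q$ in place of $r$, and
it is at most $T_r(s)$ by \eqref{eq:char}. Integrating with respect to
$\mu_{G^{[k]}}$ and letting $k\downarrow0$ gives $D_G(r)\ge\int G/G_r$.

Let $q(s):=r_{(\lceil s\rceil)}$. Since $G_r'=\hat\phi'\circ\hat q$, and
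$q-\hat q$ vanishes at $0+$ and $n$, concavity of $\hat\phi$ gives
$$
	0 = \int_0^n(\hat\phi\circ q-\hat\phi\circ\hat q)
	\le \int_0^nG_r'\,(q-\hat q) = n-D_{G_r}(r) .
$$
So $D_{G_r}(r)=n$. Finally, \eqref{eq:dual} follows from
$\log(G/G_r)\le G/G_r-1$.
\end{proof}

\paragraph{Conditioning on the ordered errors.}
Until the end of the proof of Theorem~\ref{thm:Likelihood} we condition on
$\eps_{(1)}\le\cdots\le\eps_{(n)}$. Let $z_i$ be the covariate vector belonging
to $\eps_{(i)}$, with ties broken at random. Then $(z_i)$ is a uniform random
permutation of $(x_i)$. For $t>0$ and a unit vector $v$, put
$$
	e_i:=\eps_{(i)}/t, \qquad y_i:=v^\top z_i, \qquad r:=e-y .
$$
By affine equivariance, $L_n(\beta+tv)-L_n(\beta)=\LL(r)-\LL(e)$. Further let
$$
	H:=G_e=tG_\eps, \qquad M(s):=\min(H(s),\bar s), \qquad
	\omega(s):=(M(s)/\bar s)^2 \le 1 ,
$$
so that
$$
	\Psi(t) \ := \ nJ_{\tilde f}(t) \ = \ \int_0^n\omega .
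$$
We measure the distance from $G\in\GG$ to $H$ by
$$
	\Pi(G):=\int_0^n\kappa(G/H), \qquad \kappa(x):=x-1-\log x .
$$

The permutation enters through
$$
	V(s):=\int_0^sz(u)\,du \quad\text{and}\quad
	W_v(s):=\int_0^s\bigl\{(v^\top z(u))^+-\pi(v)\bigr\}\,du ,
$$
where $\pi(v):=n^{-1}\sum_i(v^\top x_i)^+$. By (D.1-2), $\pi(v)=\pi(-v)\ge\tau$.
Both processes vanish at $0$ and $n$, and $v^\top V=W_v-W_{-v}$. Let
$$
	\Omega(s,w) \ := \ \sup\bigl\{|W_v(u)-W_v(s)| :
		\|v\|=1,\ u\in[0,n],\ |u-s|\le w\bigr\} .
$$

\begin{Lemma}
\label{lem:Maximal}
For all $s$ and $w$, \ $\Ex\Omega(s,w)^2\le Cp(w+1)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Maximal}]
Let $S_k:=\sup_v|W_v(k)|$. By exchangeability, piecewise linearity and splitting
of long intervals, it suffices to show that $\Ex\max_{k\le N}S_k^2\le CpN$ for
integers $N\le n/2$. Each sequence $W_v(k)/(n-k)$ is a martingale, so Doob's
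inequality gives $\Ex\max_{k\le N}S_k^2\le16\Ex S_N^2$.

The mean of a convex function of a sum of vectors does not decrease when
sampling without replacement is changed to sampling with replacement
\citep{Hoeffding1963,GN2010}. After this change, symmetrization and the
contraction principle \citep[Theorem~4.12]{LT1991} bound $\Ex S_N^2$ by
$16\Ex\|\sum_{i\le N}\pm z_i\|^2=16pN$, with independent random signs.
\end{proof}

The next lemma is deterministic. It provides the loss of likelihood caused by a
wrong slope.

\begin{Lemma}
\label{lem:Drift}
\textbf{(a)} \ The function $R:=T_r-T_e-v^\top V$ satisfies
\begin{equation}
\label{eq:R}
	R(s) \ = \ \min_{a\in\R}\Bigl\{\int_0^s(r-a)^++\int_s^n(a-r)^+\Bigr\} \ \ge \ 0 ,
\end{equation}
and for $0\le w\le\bar s$,
\begin{equation}
\label{eq:Rlower}
	R(s) \ \ge \ \tau w-\Omega(s,w)-\int_{s-w}^{s+w}|e(u)-e(s)|\,du .
\end{equation}

\noindent\textbf{(b)} \ With $\hat T(s):=\int_0^n\Lambda_s/H$,
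$$
	T_r(s)-\hat T(s) \ \ge \ v^\top V(s)-\Omega(s,M(s)/8)+\tau^2M(s)/16 .
$$

\noindent\textbf{(c)} \ If $G\in\GG$ vanishes at $0$ and $n$, then
$$
	\int M\,d\mu_G \ \ge \ \frac14\int_0^n\min(1,G/H)^2\,\omega .
$$
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Drift}]
Formula~\eqref{eq:R} follows from \eqref{eq:T}, because $e$ is ordered and
$r_\bullet=e_\bullet$. If $a\le e(s)$, then
$(r-a)^+\ge(-y)^+-|e-e(s)|$ on $(s-w,s)$. If $a\ge e(s)$, then
$(a-r)^+\ge y^+-|e-e(s)|$ on $(s,s+w)$. Integration gives \eqref{eq:Rlower}.

The integral in \eqref{eq:Rlower} equals $2T_e(s)-T_e(s-w)-T_e(s+w)$. We have
$R\ge R/2$, and $T_e\ge\hat T$ by Lemma~\ref{lem:Dual}. Therefore
$$
	T_e(s)+R(s) \ \ge \ \frac{\hat T(s-w)+\hat T(s+w)}2
		+\frac{\tau w-\Omega(s,w)}2 .
$$
Take $w:=\tau M(s)/4\le M(s)/8$. On $[s-w,s+w]$ we have
$\hat T''=-1/H\ge-2/H(s)$. So the first fraction is at least
$\hat T(s)-w^2/H(s)\ge\hat T(s)-\tau w/4$, and (b) follows.

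For (c), let $P:=\min(G,M)\in\GG$. Integration by parts and Hardy's inequality
on each half of $[0,n]$ give
$$
	\int M\,d\mu_G \ge \int P\,d\mu_G = \int G\,d\mu_P
	\ge \int P\,d\mu_P = \int_0^n(P')^2 \ge \frac14\int_0^n(P/\bar s)^2 .
$$
It remains to note that $P\ge\min(1,G/H)\,M$.
\end{proof}

Now we bound the random terms simultaneously for all $G$. Let
$0<\gamma\le1/2$ and $1\le m\le n/4$, and put
$$
	\sigma(s):=\max(m,\bar s), \qquad \ell:=m^{1/4}\sigma^{3/4}, \qquad
	\Omega_m(s):=\Omega(s,\ell(s))+\ell(s)^{1/2} .
$$
Fix a smooth function $\zeta:[0,n]\to[0,1]$ which is $0$ for
$\bar s\le\gamma m/2$ and $1$ for $\bar s\ge\gamma m$, with
$|\zeta'|\le C/(\gamma m)$ and $|\zeta''|\le C/(\gamma m)^2$.

Note that
\begin{equation}
\label{eq:Hbound}
	H \ \le \ 3\sqrt{m\sigma} \ \le \ 3\ell \quad\text{if } \Psi(t)\le m .
\end{equation}
Indeed, $\Psi(t)\ge s\,\omega(s)$ for $s\le n/2$. So $H(s)\le\sqrt{ms}$ for
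$2m\le s\le n/2$, and $H(s)\le2H(2m)\le3m$ for $s\le2m$.

\begin{Lemma}
\label{lem:Noise}
There is a constant $C_\gamma$, depending only on $\gamma$, such that with
probability at least $1-C_\gamma p/m$,
$$
	\int\zeta\,(v^\top V-\Omega_m/\gamma)\,d\mu_G \ \ge \ -\gamma\,(m+\Pi(G))
$$
for all unit vectors $v$, all $t>0$ with $\Psi(t)\le m$ and all $G\in\GG$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Noise}]
We construct a smooth minorant $U$ of the integrand. Integration by parts then
allows us to replace $G$ with the nonrandom function $H$.

Let $\xi(s):=\int_0^sdu/\ell(u)$. Let $\chi\ge0$ be smooth and supported in
$[-1,1]$, with integer translates summing to one. Put $\chi_j:=\chi(\xi-j)$ and
$B_j:=\{s\in[0,n]:|\xi(s)-j|\le1\}$. For each nonempty $B_j$ choose
$s_j\in B_j$, and write $\ell_j,\sigma_j$ for the values of $\ell,\sigma$ at
$s_j$. Since $|\ell'|\le1$, the function $\log\ell$ varies by at most $2$ on
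$B_j$. Hence $B_j$ has length at most $15\ell_j$, and $|\chi_j'|\le C/\ell_j$,
$|\chi_j''|\le C/\ell_j^2$.

Let
$$
	o_j:=2\,\Omega(s_j,30\ell_j)+3\ell_j^{1/2}
	\quad\text{and}\quad Q:=\sum_jo_j1_{B_j} .
$$
By Lemma~\ref{lem:Maximal}, $\Ex o_j^2\le Cp\ell_j$. For $s\in B_j$, both
$\Omega_m(s)$ and $\|V(s)-V(s_j)\|$ are at most $o_j$. If in addition
$\bar s\le m$, then $\|V(s_j)\|\le o_j$. Thus
$U:=\zeta\sum_j\chi_j\,(v^\top V(s_j)-2o_j/\gamma)$ satisfies
$$
	\zeta\,(v^\top V-3Q/\gamma) \le U \le \zeta\,(v^\top V-\Omega_m/\gamma)
	\quad\text{and}\quad |U''|\le C_\gamma Q/\ell^2 .
$$
For the last bound we used $\sum_j\chi_j'=\sum_j\chi_j''=0$. The function $U$
has compact support in $(0,n)$ and a Lipschitz derivative, so
\begin{equation}
\label{eq:parts}
	\int U\,d\mu_G \ = \ \int U\,d\mu_H-\int_0^n(G/H-1)\,HU'' .
\end{equation}

Consider the second term. Let $Z_1:=\sum_jo_j^2m\sigma_j/\ell_j^3$. Then
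$$
	\Ex Z_1 \le Cp\sum_j(m/\sigma_j)^{1/2}
	\le Cp\Bigl(1+\int_0^nm^{1/4}\sigma^{-5/4}\Bigr) \le Cp .
$$
By \eqref{eq:Hbound} and $\ell\ge m$, both $\int(HU'')^2$ and $m\sup(HU'')^2$
are at most $C_\gamma Z_1$. Outside an event of probability $C_\gamma p/m$ they
are therefore at most $\gamma^2m/4$, for all admissible $t$ and $v$. For $x>0$
and $|w|\le1/2$,
$$
	(x-1)w-\kappa(x) \ \le \ -w-\log(1-w) \ \le \ w^2 .
$$
With $w=HU''/\gamma$, this bounds the last integral in \eqref{eq:parts} by
$\gamma\Pi(G)+\gamma m/4$.

The first term on the right of \eqref{eq:parts} is at least $-3Z_2/\gamma-Z_3$,
where
$$
	Z_2:=\int\zeta Q\,d\mu_H \quad\text{and}\quad
	Z_3:=\Bigl\|\int\zeta V\,d\mu_H\Bigr\| .
$$
Both are proportional to $t$, so it suffices to consider the value of $t$ with
$\Psi(t)=m$. By \eqref{eq:concave} and \eqref{eq:Hbound},
$\mu_H\{\bar s\ge a\}\le6\sqrt{m\max(m,a)}/a$. Summing over the ranges
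$a\le\bar s<2a$ with $a=2^i\gamma m/2$, $i\ge0$, we get
$$
	(\Ex Z_2^2)^{1/2} \le C\sqrt p\int\zeta\,\ell^{1/2}\,d\mu_H
	\le C_\gamma\sqrt{pm}\,\sum_a(m/a)^{1/8} \le C_\gamma\sqrt{pm} .
$$

Since $V(n)=0$, we have $\int\zeta V\,d\mu_H=\int_0^nh(u)z(u)\,du$, where
$h(u):=\int_{(u,n/2]}\zeta\,d\mu_H$ for $u\le n/2$ and
$h(u):=-\int_{(n/2,u]}\zeta\,d\mu_H$ otherwise. For $u\le n/2$ and
$u':=\max(u,\gamma m/2)$,
$$
	|h(u)| \ \le \ 2H(u')/u' \ \le \ 2\min\{H(u)/u,\,6/\gamma\} .
$$
Hence $\int h^2\le C_\gamma\Psi(t)=C_\gamma m$. For fixed numbers $a_i$, (D.1)
implies $\Ex\|\sum_ia_iz_i\|^2\le2p\sum_ia_i^2$. So $\Ex Z_3^2\le C_\gamma pm$.

By Markov's inequality, $3Z_2/\gamma+Z_3\le\gamma m/2$ outside an event of
probability $C_\gamma p/m$. Now the assertion follows from \eqref{eq:parts}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Likelihood}]
We may assume that $m_0\ge8p$. Let $c_1:=\tau^2/512$, $\gamma:=c_1/20$ and
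$\MM:=\{n/4,n/8,n/16,\ldots\}$. By Lemmas~\ref{lem:Maximal}
and~\ref{lem:Noise}, two statements hold outside an event of probability
$C_\gamma p/m_0$. First, the conclusion of Lemma~\ref{lem:Noise} is true for all
$m\in\MM$ with $m\ge m_0/8$. Second,
\begin{equation}
\label{eq:global}
	\sup_s\bigl(\|V(s)\|+\Omega(s,n)\bigr) \ \le \ c_1\gamma n/4 .
\end{equation}

Fix $t$ and $v$. If $\Psi(t)\le n/4$, let $m$ be the smallest element of $\MM$
with $m\ge\max(\Psi(t),m_0/8)$. Otherwise let $m:=n/4$. In both cases
$m\le2\Psi(t)+m_0/4$.

Take any $G_o\in\GG$ with $D_{G_o}(r)\le n$, and let $G:=G_o^{[\gamma m]}$. By
\eqref{eq:chord},
\begin{align*}
	\int_0^n\log(G_o/H)
	&\le 4\gamma m+\int_0^n\log(G/H)+n-D_G(r) \\
	&= 4\gamma m-\Pi(G)-\int(T_r-\hat T)\,d\mu_G .
\end{align*}
The measure $\mu_G$ is carried by $\{\bar s\ge\gamma m\}$, where $\zeta=1$. We
claim that
\begin{equation}
\label{eq:claim}
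	\int(T_r-\hat T)\,d\mu_G \ \ge \
		\frac{\tau^2}{32}\int M\,d\mu_G-\gamma\,(m+\Pi(G)) .
\end{equation}

\noindent
Case 1: $\Psi(t)\le n/4$. \ Here $M/8\le\ell$ by \eqref{eq:Hbound}. So
\eqref{eq:claim} follows from Lemmas~\ref{lem:Drift}~(b) and~\ref{lem:Noise}.

\noindent
Case 2: $\Psi(t)>n/4$. \ From $H\le2H(n/2)$ we get $\Psi(t)\le8H(n/2)$. Thus
\begin{equation}
\label{eq:large}
	H(n/2)\ge n/32 \quad\text{and}\quad M(s)\ge\bar s/16 .
\end{equation}
On the support of $\mu_G$, the right side of \eqref{eq:global} is then at most
$\tau^2M/32$. So \eqref{eq:claim} follows from Lemma~\ref{lem:Drift}~(b).

Combining \eqref{eq:claim} with Lemma~\ref{lem:Drift}~(c) gives
$$
	\int_0^n\log(G_o/H) \ \le \ 5\gamma m
		-\int_0^n\Bigl\{\frac{\kappa(G/H)}2+4c_1\min(1,G/H)^2\omega\Bigr\} .
$$
The integrand is at least $c_1\omega$: use its first summand where $G/H\le1/2$,
and its second summand elsewhere. By Lemma~\ref{lem:Dual}, the supremum of the
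left side over $G_o$ is $\LL(r)-\LL(e)$. This is also true for constant $r$,
when both are infinite. Consequently,
$$
	\LL(r)-\LL(e) \ \le \ 5\gamma m-c_1\Psi(t) \ \le \ m_0-c_1\Psi(t)/2 .
$$
\end{proof}

For Theorem~\ref{thm:Rate} we have to compare $\tilde f$ with $f$ out to the
extreme order statistics.

\begin{Lemma}
\label{lem:Compare}
Let the errors be i.i.d.\ with log-concave density $f$, and let $0<m\le n/16$.
With probability at least $1-C/m$,
$$
	c \ \le \ g_{\tilde f}/g_f \ \le \ C \quad\text{on } [m/n,1-m/n] .
$$
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Compare}]
It suffices to treat $[m/n,1/2]$. Write $g=g_f$, $\tilde g=g_{\tilde f}$ and
$q=F^{-1}$. Let $F_n$ be the empirical distribution function of the errors and
$\tilde F$ the distribution function of $\tilde f$. Put $\nu:=m/(4n)$ and
$$
	w(u) \ := \ \nu^{1/4}u^{1/4}\max(u,\nu)^{1/2}(1-u)^{1/4} .
$$
Doob's inequality gives $\Ex\sup_{F(x)\le a}(F_n-F)^2(x)\le Ca/n$ for $a\le1/2$,
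and likewise in the right tail. Summing over dyadic $a$ shows that
\begin{equation}
\label{eq:band}
	|F_n-F| \ \le \ \gamma\,w\circ F
\end{equation}
with probability at least $1-C/(\gamma^2m)$. We work on this event, with a small
universal $\gamma$. The bound \eqref{eq:band} extends to left limits of $F_n$,
and hence to $\tilde F$ at its knots. We claim that
\begin{equation}
\label{eq:mass}
	\tilde F(q(u)) \ \ge \ u/12 \quad\text{for } \nu\le u\le1/2 .
\end{equation}

Suppose that \eqref{eq:mass} fails at $u$. For $x\in[q(u/4),q(u)]$ we then have
$F_n(x-)\ge u/8>\tilde F(x)$. So this interval lies between two consecutive
knots. Let $a_2>q(u)$ be the right one. The interval $[q(u/4),q(u/2)]$ has
$f$-mass $u/4$ and $\tilde f$-mass less than $u/12$. Hence it contains a point
$a_0$ with $f(a_0)\ge3\tilde f(a_0)$.

The function $\lambda:=\log(f/\tilde f)$ is concave on $[a_0,a_2]$, and
$\lambda(a_0)\ge1$. Let $a_1$ be its first zero in that interval, or $a_1:=a_2$
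if there is none. Put
$$
	\vartheta:=1/(a_1-a_0), \qquad h(x):=\min\{1,\vartheta(a_1-x)\}, \qquad
	u_j:=F(a_j) .
$$
Then $\lambda\ge h\ge0$ on $[a_0,a_1]$, and $\lambda\le h\le0$ on $(a_1,a_2]$.
On both intervals, $h(f-\tilde f)\ge h(1-e^{-h})f\ge h^2f/2$. Also
$(F-\tilde F)(a_0)\ge u_0/2$. With
$N^2:=u_2^{-1}\int_{-\infty}^{a_2}h^2\,dF$ we obtain
\begin{align}
	u_2N^2/2 \ &\le \ \int_{-\infty}^{a_2}h\,d(F-\tilde F) \nonumber\\
	&= \ h(a_2)(F-\tilde F)(a_2)+\vartheta\int_{a_0}^{a_2}(F-\tilde F) \nonumber\\
\label{eq:test}
	&\le \ \gamma|h(a_2)|w(u_2)
		+\gamma\int_{u_0}^{u_2}\frac{\vartheta\,w(s)}{g(s)}\,ds .
\end{align}
The last step uses $\int_{a_0}^{a_2}\tilde F\ge\int_{a_0}^{a_2}F_n$, which
follows from \eqref{eq:char} because $a_2$ is a knot.

On $(u_0,u_2)$ the function $h\circ q$ has derivative $-\vartheta/g$, and
$u_0\le u_2/2$. Each of the intervals $[0.5u_2,0.6u_2]$ and $[0.7u_2,0.8u_2]$
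contains a point where $|h\circ q|\le4N$. By the mean value theorem,
$\vartheta/g\le80N/u_2$ somewhere between these points. Then \eqref{eq:concave}
gives
$$
	\frac{\vartheta}{g(s)} \ \le \ \frac{80N}{s(1-s)} \quad\text{for } s\le u_2 .
$$
Integrating from the first of the two points, we find that
$$
	1=h(a_0)\le CN\log(u_2/u_0) \quad\text{and}\quad
	|h(a_2)|\le CN\bigl(1-\log(1-u_2)\bigr) .
$$
So \eqref{eq:test} is at most $C\gamma N\nu^{1/4}u_2^{3/4}$, and
$N\le C\gamma(\nu/u_2)^{1/4}$. Since $u_0\ge\nu/4$,
$$
	1 \ \le \ C\gamma(\nu/u_2)^{1/4}\log(4u_2/\nu) \ \le \ C\gamma .
$$
This is false for small $\gamma$, which proves \eqref{eq:mass}.

For $\nu\le u\le1/2$, \eqref{eq:char} and \eqref{eq:band} imply that
\begin{equation}
\label{eq:integrated}
	\int_{-\infty}^{q(u)}\tilde F \ \le \ \int_0^u\frac{s+\gamma w(s)}{g(s)}\,ds
	\ \le \ \frac{2u^2}{g(u)} .
\end{equation}
By \eqref{eq:mass}, the left side is at least
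$\int_0^{u/12}s/\tilde g(s)\,ds\ge cu^2/\tilde g(u)$. Thus
$\tilde g(u)\ge cg(u)$.

Finally let $4\nu\le u\le1/16$. Since $q(u)-q(u/2)\ge u/(4g(u))$,
\eqref{eq:integrated} gives $\tilde F(q(u/2))\le8u$. Together with
\eqref{eq:mass} at $u/4$, this yields
$$
	\frac{u}{8g(u)} \ \le \ q(u/2)-q(u/4)
	\ \le \ \int_{u/48}^{8u}\frac{ds}{\tilde g(s)} \ \le \ \frac{Cu}{\tilde g(u)} .
$$
So $\tilde g(u)\le Cg(u)$. By \eqref{eq:concave} this extends to
$1/16\le u\le1/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Rate}]
If $t>K\delta_n$, then $nJ_f(t)\ge Kp/8$ by Lemma~\ref{lem:J}~(a). Apply
Lemma~\ref{lem:Compare} with $m=Kp/32$. With probability at least $1-C/K$, for
all such $t$,
$$
	nJ_{\tilde f}(t) \ \ge \ c\,(nJ_f(t)-2m) \ \ge \ cKp/16 .
$$
Now apply Theorem~\ref{thm:Likelihood}, with $m_0$ a sufficiently small multiple
of $Kp$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:RootN}]
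Reparametrize so that (D.1) holds with $p=q-1$. For a unit vector $v$ we have
$v^\top x_i=a^\top w_{ni}$, where $\|a\|$ is bounded by the eigenvalue
condition. So the numbers $(v^\top x_i)^2$ are uniformly integrable with mean
one, and (D.2) holds with a fixed $\tau$ for large $n$.

The variances of the $f_n$ are bounded, because convergence in $L^1$ of
log-concave densities entails convergence of moments \citep{CS2010}. By
Theorem~\ref{thm:Rate} and Lemma~\ref{lem:J}~(b),
$$
	\frac1n\sum_{i=1}^n\bigl((\hat\theta_n-\theta_n)^\top w_{ni}\bigr)^2
	\ = \ \eps_\bullet^2+\|\hat\beta_n-\beta\|^2 \ = \ O_p(1/n) .
$$
The eigenvalue condition gives the assertion.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Search}]
Here $c,C,c_2,C_1$ depend only on $A$. We choose a small $\gamma$ depending on
$A$. Then we choose, in this order, a large integer $k_0$ and large numbers
$\Xi$, $m_0$, $K$ and $n_0$, which also depend on $\alpha$. Almost surely, $r$ is
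nonconstant for all $t$ and $v$.

\medskip\noindent
Step 1: \ With probability at least $1-\alpha$, the following statements hold.
Note that the quantities in (iii) and (iv) do not depend on $t$.
\begin{itemize}
\item[(i)] $c\le g_{\tilde f}/g_f\le C$ on $[k_0/n,1-k_0/n]$.
\item[(ii)] $|W_v(s)|\le\gamma\bar s$ for all $v$ and $\bar s\ge k_0/2$.
\item[(iii)] For $\bar s\ge k_0$ and $|u-s|\le\bar s/2$,
$$
	c|u-s|-C\bar s^{1/4} \le H(s)\,|e(u)-e(s)| \le C(|u-s|+\bar s^{1/4}) .
$$
\item[(iv)] The numbers $H(k_0)(e_{k_0}-e_1)$, $H(n-k_0)(e_n-e_{n-k_0+1})$ and
$H(n/2)\rho(e)/n$ are at most $\Xi$.
\item[(v)] The conclusion of Theorem~\ref{thm:Likelihood} holds, and so does
that of Lemma~\ref{lem:Noise} for all $m\in\MM$ with $m\ge m_0$.
\end{itemize}
Statement (i) is Lemma~\ref{lem:Compare}, and (v) follows from a union bound. By
Lemma~\ref{lem:Maximal} and a dyadic decomposition, (ii) fails with probability
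at most $Cp/(\gamma^2k_0)$.

For (iii), let $U_i:=F(\eps_{(i)})$, $U_0:=0$ and $U_{n+1}:=1$. Then
$|U_j-U_i|$ has the law of $U_{|j-i|}$. For fixed $i$ and $x\ge1$, binomial tail
bounds show that
$$
	|j-i|/2-x \ \le \ n|U_j-U_i| \ \le \ 2|j-i|+x \quad\text{for all } j
$$
with probability at least $1-Ce^{-x/8}$. Take $x=\min(i,n-i)^{1/4}$, and sum
over all $i$ with $\min(i,n-i)\ge k_0/4$. The total failure probability is small
for large $k_0$. The cases $j=0$ and $j=n+1$, together with \eqref{eq:concave},
show that $g_f\asymp g_f(s/n)$ between $U_{\lceil u\rceil}$ and
$U_{\lceil s\rceil}$. Now (iii) follows from (i) and $(F^{-1})'=1/g_f$.

Concerning (iv), the second inequality in \eqref{eq:concave} shows that
$ng_f(k_0/n)(\eps_{(k_0)}-\eps_{(1)})$ is tight for fixed $k_0$, uniformly in $f$
and large $n$. It also gives
$\Ex\rho(\eps)\le2\int_0^1\min(u,1-u)/g_f(u)\,du\le1/g_f(1/2)$. So (iv) follows
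from (i).

\medskip\noindent
Step 2: \ For $\bar s\ge k_0$,
\begin{equation}
\label{eq:Rtwo}
	c_2M(s)-\bar s^{1/4}-\Omega(s,M(s)/8) \ \le \ R(s)
	\ \le \ C\bigl(M(s)+\bar s^{1/4}\bigr) .
\end{equation}
The lower bound follows from \eqref{eq:Rlower} and (iii), with $w$ a small
multiple of $M(s)$.

For the upper bound, $|y|\le A$ implies $R(s)\le2A\bar s$. Taking $a=e(s)$ in
\eqref{eq:R} also gives $R(s)\le\int(A-|e-e(s)|)^+$. Let $w$ be a large multiple
of $H(s)+\bar s^{1/4}$. If $w\le\bar s/2$, then $|e(s\pm w)-e(s)|\ge A$ by
(iii), so $R(s)\le2Aw$. In all cases $R(s)\le4A\min(w,\bar s)$, as required.

Write $\Delta:=T_r-T_e=v^\top V+R$. By \eqref{eq:Rtwo} and (ii), for large $k_0$
and $12\gamma\le c_2$,
\begin{equation}
\label{eq:crude}
	\Delta \ \ge \ c_2M-6\gamma\bar s \ \ge \ c_2M/2-6\gamma\bar s^2/H
	\quad\text{on } \{\bar s\ge k_0\} .
\end{equation}
To see the second inequality, distinguish the cases $H\ge\bar s$ and $H<\bar s$.
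If $\Psi(t)\le m\le n/4$ and $m\ge1$, then \eqref{eq:Rtwo}, \eqref{eq:Hbound}
and $\bar s^{1/4}\le\ell^{1/2}$ also give
\begin{equation}
\label{eq:fine}
	c_2M-\Omega_m \ \le \ \Delta-v^\top V \ \le \ C(M+\Omega_m)
	\quad\text{on } \{\bar s\ge k_0\} .
\end{equation}

\medskip\noindent
Step 3: \ If $m\in\MM$, $m\ge m_0$ and $\Psi(t)\le m$, then
\begin{equation}
\label{eq:Llower}
	\LL(r)-\LL(e) \ \ge \ -C_1m .
\end{equation}
To see this, insert $P:=H^{[m]}$ into \eqref{eq:dual}. Since
$D_P(e)\le D_H(e)=n$, the left side is at least $-4m-\int\Delta\,d\mu_P$ by
\eqref{eq:chord}. Moreover, $\Pi(P)\le4m$. So Lemma~\ref{lem:Noise}, applied to
$-v$, gives $\int(v^\top V+\Omega_m/\gamma)\,d\mu_P\le5\gamma m$. Finally,
$P\le3M$ by \eqref{eq:Hbound}, whence
$$
	\int M\,d\mu_P \le \int P\,d\mu_P = \int_0^n(P')^2
	\le \int_0^n(P/\bar s)^2 \le 9m .
$$
Now \eqref{eq:Llower} follows from \eqref{eq:fine} if $\gamma$ is small.

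\medskip\noindent
Step 4: \ Let $G:=G_r$ and $\DD:=D_G(r)-D_G(e)$. We show that $\DD>0$ whenever
$\Psi(t)\ge m_0$.

Put $\varrho:=G/H$ and $G^*:=G^{[k_0]}$. By (iv),
$D_G(e)-D_{G^*}(e)\le2\Xi\{\varrho(k_0)+\varrho(n-k_0)\}$. Further,
$\varrho(s)\ge\varrho(k_0)k_0/(2s)$ for $k_0\le s\le n/2$. Hence for any
$m\in(k_0,n/4]$,
\begin{equation}
\label{eq:edge}
	\DD \ \ge \ \int\Delta\,d\mu_{G^*}
		-\frac{4\Xi}{\log(m/k_0)}\int_{k_0\le\bar s\le m}\varrho .
\end{equation}

\noindent
Case 1: $m/2<\Psi(t)\le m$ for some $m\in\MM$ with $m\ge m_0$. \ Write
$\Pi=\Pi(G)$. From $x\le2+2\kappa(x)$ we get
$\int_{\bar s\le m}\varrho\le4m+2\Pi$. So the last term in \eqref{eq:edge} is at
most $\gamma(m+\Pi)$ for large $m_0$.

Split $\Delta=\zeta\Delta+(1-\zeta)\Delta$. We bound the first part by
\eqref{eq:fine} and Lemma~\ref{lem:Noise}, noting that $\mu_{G^*}=\mu_G$ on the
support of $\zeta$. We bound the second part by \eqref{eq:crude}. For
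$k_0\le a\le\gamma m$ we have $\mu_{G^*}[a,2a]\le2G(a)/a$, and thus
$$
	\int_{[a,2a]}\frac{s^2}{H}\,d\mu_{G^*} \ \le \ Ca\varrho(a)
	\ \le \ C\int_a^{2a}\varrho .
$$
Summing over $a=2^ik_0$ and collecting terms, we arrive at
\begin{equation}
\label{eq:Dlower}
	\DD \ \ge \ \frac{c_2}2\int M\,d\mu_{G^*}-C\gamma(m+\Pi) .
\end{equation}

On the other hand, \eqref{eq:Llower} and Lemma~\ref{lem:Dual} give
$$
	-C_1m \ \le \ \int_0^n\log\varrho \ = \ \int_0^n\varrho-n-\Pi \ \le \ -\DD-\Pi .
$$
Together with \eqref{eq:Dlower}, this implies $\Pi\le(2C_1+1)m$ for small
$\gamma$. Choose $\varrho_0\in(0,1)$ with $\kappa(\varrho_0)\ge8(2C_1+1)$. Then
$\{\varrho\le\varrho_0\}$ has Lebesgue measure at most $m/8$. By
Lemma~\ref{lem:Drift}~(c), for $m_0\ge16k_0$,
$$
	\int M\,d\mu_{G^*} \ \ge \ \frac{\varrho_0^2}4
		\Bigl(\frac m2-\frac m8-2k_0\Bigr) \ \ge \ \frac{\varrho_0^2m}{16} .
$$
As $\varrho_0$ depends only on $A$, \eqref{eq:Dlower} is positive for small
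$\gamma$.

\noindent
Case 2: $\Psi(t)>n/4$. \ By \eqref{eq:large} and \eqref{eq:crude},
$\Delta\ge c\bar s$ on $\{\bar s\ge k_0\}$ for small $\gamma$. Since
$\Lambda_s(n/2)=\bar s/2$, it follows from \eqref{eq:mad} that
$$
	\int\Delta\,d\mu_{G^*} \ \ge \ 2c\,G(n/2) \ \ge \ \frac{cn}{4\rho(r)}
	\ \ge \ \frac{cn}{4(32\Xi+1)} .
$$
Here we used $\rho(r)\le\rho(e)+1$, (iv) and \eqref{eq:large}. In particular,
$$
	n \ = \ D_G(r) \ \ge \ D_{G^*}(r) \ \ge \ D_{G^*}(e)
	\ \ge \ \int_{\bar s\ge k_0}\varrho .
$$
So with $m=n/4$ the last term in \eqref{eq:edge} is $O(n/\log n)$, and $\DD>0$
for large $n$.

\medskip\noindent
Step 5: \ By (i) and Lemma~\ref{lem:J}~(a), $\Psi(K\delta_n)\ge m_0$ for large
$K$ and $n$. Let $t\ge K\delta_n$ and $0\le\lambda<1$. Step~4 and convexity give
$D_G(e-\lambda y)<D_G(r)=n$. Hence $\LL(e-\lambda y)>\LL(r)$ by \eqref{eq:dual}.
This proves part~(a).

For part~(b), let $d:=\max(d_n,K\delta_n)$. Then $\Psi(d)\ge m_0$, while (i) and
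Lemma~\ref{lem:J}~(a) give $\Psi(d)\le CnJ_f(d)+2k_0=o_p(n)$. If
$\Psi(d)\le n/4$, we may apply \eqref{eq:Llower} to the point of $\Theta_n$
nearest to $\beta$. This yields
$L_n(\check\beta_n)-L_n(\beta)\ge-2C_1\Psi(d)$. By (v), it follows that
$\Psi(\|\check\beta_n-\beta\|)\le C\Psi(d)$. If also $C\Psi(d)<n$, then
Lemma~\ref{lem:J}~(a), applied to $\tilde f$, implies
$\|\check\beta_n-\beta\|\le8Cd$. Thus the latter bound holds with probability at
least $1-\alpha-o(1)$, and $\alpha$ was arbitrary.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel(1982)]{Bickel1982}
Bickel, P.~J. (1982). On adaptive estimation.
\textit{Ann.\ Statist.} \textbf{10}, 647--671.

\bibitem[Compton and Schramm(2026)]{CS2026}
Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic
linear regression at the computational threshold. arXiv:2608.18402.

\bibitem[Compton and Valiant(2025)]{CV2025}
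Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for
finite-sample location estimation. arXiv:2502.05730.

\bibitem[Cule and Samworth(2010)]{CS2010}
Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave
maximum likelihood estimator of a multidimensional density.
\textit{Electron.\ J.\ Stat.} \textbf{4}, 254--270.

\bibitem[D\"umbgen and Rufibach(2009)]{DR2009}
D\"umbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a
log-concave density and its distribution function: basic properties and uniform
consistency. \textit{Bernoulli} \textbf{15}, 40--68.

\bibitem[D\"umbgen et al.(2011)]{DSS2011}
D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by
log-concave distributions, with applications to regression.
\textit{Ann.\ Statist.} \textbf{39}, 702--730.

\bibitem[D\"umbgen et al.(2013)]{DSS2013}
D\"umbgen, L., Samworth, R.~J. and Schuhmacher, D. (2013). Stochastic search for
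semiparametric linear regression models. \textit{IMS Collections} \textbf{9},
78--90. arXiv:1106.3520.

\bibitem[Feng et al.(2024)]{FKXS2024}
Feng, O.~Y., Kao, Y.-C., Xu, M. and Samworth, R.~J. (2024). Optimal convex
$M$-estimation via score matching. arXiv:2403.16688.

\bibitem[Gross and Nesme(2010)]{GN2010}
Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite
collection of matrices. arXiv:1001.2738.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \textit{J.\ Amer.\ Statist.\ Assoc.} \textbf{58}, 13--30.

\bibitem[Jaeckel(1972)]{Jaeckel1972}
Jaeckel, L.~A. (1972). Estimating regression coefficients by minimizing the
dispersion of the residuals. \textit{Ann.\ Math.\ Statist.} \textbf{43},
1449--1458.

\bibitem[Kao et al.(2024)]{KXZ2024}
Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss:
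adaptive rates for symmetric mean estimation.
\textit{Proc.\ 37th Conference on Learning Theory}.

\bibitem[Koenker and Bassett(1978)]{KB1978}
Koenker, R. and Bassett, G. (1978). Regression quantiles.
\textit{Econometrica} \textbf{46}, 33--50.

\bibitem[Laha(2021)]{Laha2021}
Laha, N. (2021). Adaptive estimation in symmetric location model under
log-concavity constraint. \textit{Electron.\ J.\ Stat.} \textbf{15}, 2939--3014.

\bibitem[Ledoux and Talagrand(1991)]{LT1991}
Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}.
Springer, Berlin.

\bibitem[Murphy and van der Vaart(2000)]{MvdV2000}
Murphy, S.~A. and van der Vaart, A.~W. (2000). On profile likelihood.
\textit{J.\ Amer.\ Statist.\ Assoc.} \textbf{95}, 449--465.

\bibitem[Stone(1975)]{Stone1975}
Stone, C.~J. (1975). Adaptive maximum likelihood estimators of a location
parameter. \textit{Ann.\ Statist.} \textbf{3}, 267--284.

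\bibitem[Wang and Gao(2026)]{WG2026}
Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via
multiscale mid-summaries. arXiv:2609.20749.

\end{thebibliography}

\end{document}
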